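# Double Sampling Is Not Enough for Control: Resampling, Temperature, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared Bellman residual has an unbiased estimator built from two independent transitions per state–action pair. If the optimal Q-function is linear in the features and the data have good coverage, the global minimizer of this estimator gives a near-optimal policy. In this paper, we determine how many transitions per pair are needed to find such a policy in polynomial time. For accuracy $\epsilon$ and softmax temperature $\lambda\ge0$, the answer is $\max\{\lambda,\epsilon\}^{-2}$, up to factors polynomial in the other problem parameters. Below this threshold, every polynomial-time algorithm fails, assuming subexponential hardness of learning parity with noise. Above it, a convex one-sided residual method followed by residual gradient descent succeeds.

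## 1 Introduction

Bellman residual minimization [3] turns a Markov decision problem into a single optimization problem, so it remains stable where dynamic programming with function approximation diverges. For control, the objective is

$$f(\theta)=\tfrac12\|T_\lambda Q_\theta-Q_\theta\|_2^2,\qquad Q_\theta=\Phi\theta,$$

where $T_0$ is the Bellman optimality operator and $T_\lambda$, $\lambda>0$, is its softmax version. Lee and Yang [14] call these objectives the control Bellman residual (CBR) and the soft control Bellman residual (SCBR). They show that a global minimizer is close to $Q^*$ when the features are good, but with function approximation their descent guarantees concern only stationary points. Their model-free method uses double sampling, which draws two independent transitions from each pair to obtain an unbiased gradient.

This leaves a basic question. Can the guarantee for the global minimizer be attained efficiently from double samples, by gradient descent or by any other method? If not, how many transitions per pair are needed?

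We answer both questions when $Q^*$ is exactly linear. Let $k$ be the number of transitions per pair, $C$ the coverage coefficient, $H=1/(1-\gamma)$, and $D$ a bound on the problem parameters. For finding an $\epsilon$-optimal policy, the results are as follows.

| Objective | Sufficient with unlimited time | Insufficient in polynomial time | Sufficient in polynomial time |
|---|---|---|---|
| CBR | $k=2$ | $k\le C^{-4}\epsilon^{-2}$ | $k=O(C^4H^6\epsilon^{-2})$ |
| SCBR, $\lambda\ge\epsilon$ | $k=2$ | $k\le C^{-4}\lambda^{-2}$ | $k=O(D^{14}\lambda^{-2})$ |

The lower bounds are the main contribution. They are conditional on the hardness of learning parity with noise (LPN). They hold for every fixed discount factor, with uniformly distributed data, and for algorithms that use any loss or policy representation. Efficient computation therefore requires roughly enough resampling to measure each residual individually, and an unbiased estimate of the mean square does not suffice.

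## 2 Related work

Baird [3] introduced residual gradient methods and identified the need for double sampling. Chen and Jiang [6] observed that double samples make realizability and coverage statistically sufficient. Xie and Jiang [18] obtained polynomial sample complexity from single transitions under a stronger coverage condition, by enumerating the function class. Kang and Jang [13] analyze gradient methods for the soft residual under Polyak–Łojasiewicz conditions. Petrik and Zilberstein [16] proved NP-hardness for residual minimization with an explicit model, a setting in which the realizable case is easy. Kane et al. [12] proved hardness for linear optimal values without a coverage assumption, and Golowich et al. [9] used LPN to prove hardness of exploration. None of these results determines the amount of resampling that polynomial time requires.

Our upper bound applies the penalized form of approximate linear programming [7, 8]. Its inner batch size $\epsilon^{-2}$ is familiar from conditional stochastic optimization [10], and its last stage quantifies the local convexity noted in [14].

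Our lower bound borrows three ideas. The first is the splitting of dense noisy equations into sparse ones [4, 11]. The second is the encryption of key-dependent messages under LPN, extended through randomized encodings [1, 2]. The third is moment matching for mixtures, as in [17].

## 3 Preliminaries

### 3.1 Markov decision problem

We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition matrix $P$, and discount factor $\gamma\in(0,1)$. Rewards lie in $[-1,1]$ and have mean $R(s,a)$. For $q\in\mathbb R^{\mathcal A}$ and $0<\lambda\le1$, let

$$\sigma_0(q)=\max_a q_a,\qquad \sigma_\lambda(q)=\lambda\ln\sum_a e^{q_a/\lambda}.$$

For $0\le\lambda\le1$, the Bellman operator is

$$(T_\lambda Q)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\sigma_\lambda(Q(s',\cdot)).$$

Its fixed point is $Q^*$, and $V^*(s)=\sigma_\lambda(Q^*(s,\cdot))$. The value $V^\pi$ of a policy includes the entropy bonus $\lambda\mathcal H(\pi(\cdot|s))$ at each step.

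### 3.2 Definitions and notation

Let $Q_\theta(s,a)=\phi(s,a)^\top\theta$ with $\theta\in\mathbb R^d$, and let $\delta_\theta=T_\lambda Q_\theta-Q_\theta$. The policy $\pi_\theta$ is greedy for $Q_\theta$ when $\lambda=0$ and Boltzmann otherwise. The matrix $\Pi^\pi$ averages over actions according to $\pi$.

The data distribution is $\mu$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1(\mu)$ and $L^2(\mu)$ norms, and $\|\cdot\|$ for the Euclidean norm. For uniform $\mu$, the function $f=\frac12\|\delta_\theta\|_2^2$ is the objective of [14] divided by $|\mathcal S||\mathcal A|$. The loss of a policy is $\mathrm{Loss}(\pi)=\mathbb E_{s\sim\mu}[V^*(s)-V^\pi(s)]$.

**Assumption 1 (Realizability and coverage).**

1. $Q^*=Q_{\theta^*}$ with $\|\theta^*\|\le D$. Moreover, $\|\phi(s,a)\|\le1$ and $\mathbb E_\mu[\phi\phi^\top]\succeq I/D$.
2. If $s_0\sim\mu$, then under every sequence of policies the law of each $(s_\ell,a_\ell)$ is at most $C\mu$.
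3. The numbers $d$, $|\mathcal A|$, $C$, and $H$ are at most $D$.

A *$k$-fold sample* consists of a pair $(s,a)\sim\mu$ and $k$ conditionally independent transitions $(r_i,s_i')$ from that pair. A learner receives independent $k$-fold samples. It knows the features and the parameters $\gamma,\lambda,C,D,\epsilon$, and its running time includes reading the samples.

An *$\epsilon$-solution* is either a vector $\theta$ with $f(\theta)\le\epsilon^2$, or a circuit that samples actions from a stationary policy with loss at most $\epsilon$.

For a secret $w\in\mathbb F_2^N$, an *LPN sample* is $(x,\,e(-1)^{x\cdot w})$. Here $x$ is uniform and $e$ is an independent sign with mean $1/2$. A *null sample* is uniform on $\mathbb F_2^N\times\{\pm1\}$.

**Assumption 2 (LPN).** For all large $N$, no circuit of size $2^{N^{0.95}}$ distinguishes LPN samples with a common uniform secret from null samples with advantage at least $1/2$.

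The fastest known algorithm for this problem takes time $2^{\Theta(N/\log N)}$ [5]. Only the lower bounds use Assumption 2. The proofs are in the Appendix.

## 4 Control Bellman residual (CBR)

We begin with the known statistical guarantee for double sampling.

**Proposition 1.** Under Assumption 1, for any $\lambda\in[0,1]$, global minimization of the empirical residual over $\mathrm{poly}(D,1/\epsilon)$ two-fold samples gives an $\epsilon$-solution with probability at least $2/3$.

Any obstruction at $k\ge2$ must therefore be computational.

### 4.1 Lower bound

**Theorem 1.** Suppose that Assumption 2 holds. Fix $\gamma\in(0,1)$ and $\lambda=0$. There is a sequence of dimensions $d\to\infty$, with coefficients $C=d^{o(1)}$, such that the following holds for every constant $c$ and all large $d$ in the sequence. If

$$1\le k\le C^{-4}\epsilon^{-2},$$

then no learner running in time $d^c$ on $k$-fold samples returns an $\epsilon$-solution with probability at least $2/3$ on every MDP satisfying Assumption 1 with this $C$ and $D=d^2$.

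This remains true when $\mu$ is uniform, $P$ has rank at most two, and $P(s'|s,a)\le C/(|\mathcal S||\mathcal A|)$ for all $s,a,s'$.

In particular, for any constants $c,\beta>0$, no $\mathrm{poly}(D,1/\epsilon)$-time learner works with $k\le D^c\epsilon^{-2+\beta}$. To see this, take $\epsilon=d^{-\lceil(2c+1)/\beta\rceil}$.

### 4.2 One-sided residual method

For a $k$-fold sample, let

$$\hat\delta_\theta=\frac1k\sum_{i=1}^k\big[r_i+\gamma\sigma_\lambda(Q_\theta(s_i',\cdot))\big]-Q_\theta(s,a).$$

This function is convex in $\theta$, and hence so is

$$G_k(\theta)=\mathbb E\big[Q_\theta(s,a)+2CH\,(\hat\delta_\theta)_+\big].\tag{1}$$

**Theorem 2.** Let $\lambda=0$ and $k\ge576\,C^4H^6\epsilon^{-2}$. Under Assumption 1, $O(D^2k)$ projected stochastic subgradient steps on $G_k$ give $\theta$ with $\mathrm{Loss}(\pi_\theta)\le\epsilon$ with probability at least $2/3$.

The positive part in (1) introduces a bias of order $k^{-1/2}$. By Theorem 1, no efficient method can improve this exponent, although the squared residual has an unbiased estimator already at $k=2$.

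### 4.3 Structure of the hard instance

In the hard MDP, $Q^*(s,a)$ is a constant plus $\eta z(s,a)$. Here $\eta$ is a small scale and $z$ is an average of bits determined by the LPN secret. Two mechanisms hide $Q^*$ while keeping the Bellman equation exact.

First, the next state is drawn from a mixture of two computationally indistinguishable laws. Because of the maximum over actions, these laws have different mean values of $V^*$. The mixing weight can therefore account for a small part of $z$.

Second, the expected reward $\eta\rho$ accounts for the rest. We randomize $\rho$ across pairs so that it stays close to $z$, while its low powers are uncorrelated with every short product of the bits. When $k\eta^2\ll1$, the observed rewards reveal essentially only these low powers. When $k\eta^2\gg1$, they reveal the expected reward itself. This is the source of the threshold.

## 5 Soft control Bellman residual (SCBR)

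### 5.1 Lower bound

The construction tolerates a softmax whose temperature is below the scale $\eta$.

**Theorem 3.** Theorem 1 holds for every $\lambda\in[0,1]$, which may depend on $d$, with the condition on $k$ replaced by

$$1\le k\le C^{-4}\max\{\lambda,\epsilon\}^{-2}.$$

### 5.2 Gradient descent method

Once the error is small compared with $\lambda$, the negative gradient of $f$ points toward $\theta^*$. We therefore minimize (1) only to that accuracy, and then switch to the double-sampling gradient of $f$.

**Theorem 4.** Under Assumption 1, for $\lambda\in[0,1]$ and $\epsilon\in(0,1]$, there is a learner with

$$k=O\big(D^{14}\max\{\lambda,\epsilon\}^{-2}\big)$$

that uses $\mathrm{poly}(D,1/\epsilon)$ samples and arithmetic operations. With probability at least $2/3$, its output satisfies both $f(\theta)\le\epsilon^2$ and $\mathrm{Loss}(\pi_\theta)\le\epsilon$.

At a fixed positive temperature, the required resampling thus stays bounded as $\epsilon\to0$.

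## 6 Conclusion

Under the LPN assumption, polynomial-time control with a linear $Q^*$ and covering data requires $\max\{\lambda,\epsilon\}^{-2}$ transitions per pair, up to factors polynomial in $D$, and this many suffice. The hard instances use $d^{o(1)}$ actions, and the learner cannot choose which pairs are sampled. We leave open the threshold for two actions and the threshold for learners that choose their own pairs.

# Appendix

## A.1 Error bounds

Let

$$\mathrm{gap}_\pi(s)=V^*(s)-(\Pi^\pi Q^*)(s)-\lambda\mathcal H(\pi(\cdot|s))\ge0.$$

Unrolling the Bellman equation for $V^*-V^\pi$ gives

$$\mathrm{Loss}(\pi)=\sum_{\ell\ge0}\gamma^\ell\,\mathbb E_\pi[\mathrm{gap}_\pi(s_\ell)].\tag{2}$$

**Lemma A.1.** Under Assumption 1, the error $u=Q_\theta-Q^*$ satisfies the following.

1. $\|u\|_2\le H\sqrt C\|\delta_\theta\|_2$, and $\|\theta-\theta^*\|\le D^2\|\delta_\theta\|_2$.
2. $\|\theta-\theta^*\|\le D\|u\|_1$.
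3. $\mathrm{Loss}(\pi_\theta)\le2H\min\{C\|u\|_1,\|u\|_\infty\}$, and $f(\theta)\le2\|u\|_\infty^2$.
4. $\|u\|_1\le\mathbb E_\mu[u+2CH(\delta_\theta)_+]$.

*Proof.* (1) At each state, $\sigma_\lambda(Q_\theta)-\sigma_\lambda(Q^*)$ lies between $\min_a u$ and $\max_a u$. Hence $\delta_\theta=(\gamma P\Pi^\pi-I)u$ for some policy $\pi$, and

$$u=-\sum_{\ell\ge0}\gamma^\ell(P\Pi^\pi)^\ell\delta_\theta.$$

Jensen's inequality and coverage give $\|(P\Pi^\pi)^\ell\delta_\theta\|_2\le\sqrt C\|\delta_\theta\|_2$. The second claim follows from $\|\theta-\theta^*\|\le\sqrt D\|u\|_2$.

(2) We have $\|\theta-\theta^*\|^2/D\le\|u\|_2^2\le\|u\|_1\|\theta-\theta^*\|$.

(3) Let $\pi^*=\pi_{\theta^*}$. It is a subgradient of $\sigma_\lambda$ at $Q^*(s,\cdot)$, so

$$\mathrm{gap}_{\pi_\theta}=\sigma_\lambda(Q^*)-\sigma_\lambda(Q_\theta)+\Pi^{\pi_\theta}u\le(\Pi^{\pi_\theta}-\Pi^{\pi^*})u.$$

Now apply (2) and coverage. The bound on $f$ follows from $\|\delta_\theta\|_\infty\le2\|u\|_\infty$.

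(4) The subgradient inequality also gives $-u\le(\delta_\theta)_++\gamma P\Pi^{\pi^*}(-u)$. Iterating yields $-u\le\sum_\ell\gamma^\ell(P\Pi^{\pi^*})^\ell(\delta_\theta)_+$. The right side is nonnegative, so coverage gives $\mathbb E_\mu u_-\le CH\,\mathbb E_\mu(\delta_\theta)_+$. Finally, $|u|=u+2u_-$. ∎

By part 3, both forms of an $\epsilon$-solution follow from

$$\|\theta-\theta^*\|\le\epsilon/(2D).\tag{3}$$

*Proof of Proposition 1.* Half the product of the two single-transition residuals has mean $f(\theta)$. On $\|\theta\|\le D$, it is $O(D^2)$-bounded and $O(D)$-Lipschitz. Hoeffding's inequality on a net of this ball gives uniform error $\epsilon^2/2$ with polynomially many samples. Since $f(\theta^*)=0$, an empirical minimizer over the ball has $f\le\epsilon^2$. ∎

## A.2 Upper bounds

We use the following standard bound [15]. Consider a convex function on the ball $\|\theta\|\le D$, with unbiased subgradients of norm at most $\Lambda$. After $M$ projected steps of size $D/(\Lambda\sqrt M)$ from the origin, the averaged iterate has expected suboptimality at most $D\Lambda/\sqrt M$.

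**Lemma A.2.** Let $V=H(1+\lambda\ln|\mathcal A|)$. After $\lceil9D^2k\rceil$ such steps on $G_k$, the output $\bar\theta$ satisfies

$$\mathbb E\|Q_{\bar\theta}-Q^*\|_1\le4CHV/\sqrt k.$$

*Proof.* Given $(s,a)$, the variable $\hat\delta_{\theta^*}$ has mean zero and variance at most $V^2/k$. Hence

$$G_k(\theta^*)\le\mathbb E_\mu Q^*+2CHV/\sqrt k.$$

Conditional Jensen's inequality and Lemma A.1(4) give $G_k(\theta)\ge\mathbb E_\mu Q^*+\|Q_\theta-Q^*\|_1$ for every $\theta$. The sampled subgradients have norm at most $1+4CH\le6CH$. The expected optimization error is therefore at most $2CH/\sqrt k$. Combining these bounds proves the claim. ∎

*Proof of Theorem 2.* Here $V=H$. Lemmas A.1(3) and A.2 give $\mathbb E\,\mathrm{Loss}(\pi_{\bar\theta})\le8C^2H^3/\sqrt k\le\epsilon/3$. Apply Markov's inequality. ∎

*Proof of Theorem 4.* Since $V\le D^2$, Lemmas A.1(2) and A.2 give

$$\mathbb E\|\bar\theta-\theta^*\|\le4D^5/\sqrt k.$$

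If $\lambda\le\epsilon$, this yields (3) with the stated $k$.

Suppose that $\lambda>\epsilon$. With $k=O(D^{14}\lambda^{-2})$, the ball $B$ of radius $\lambda/(2D^2)$ around $\bar\theta$ contains $\theta^*$ with probability at least $5/6$. Condition on this event. For $\theta\in B$, put

$$\omega=\sigma_\lambda(Q^*)-\sigma_\lambda(Q_\theta)+\Pi^{\pi_\theta}u.$$

The quadratic form of the Hessian of $\sigma_\lambda$ is $1/\lambda$ times a variance over actions. Taylor's theorem and Lemma A.1(1) therefore give

$$0\le\omega\le\frac{\|\theta-\theta^*\|^2}{2\lambda}\le\frac{\|\theta-\theta^*\|}{2D^2}\le\frac12\|\delta_\theta\|_2.$$

Since $(\gamma P\Pi^{\pi_\theta}-I)u=\delta_\theta+\gamma P\omega$, we obtain

$$\nabla f(\theta)^\top(\theta-\theta^*)=\mathbb E_\mu[\delta_\theta(\delta_\theta+\gamma P\omega)]\ge\tfrac12\|\delta_\theta\|_2^2\ge\frac{\|\theta-\theta^*\|^2}{2D^4}.$$

One sampled residual times the gradient of a second, conditionally independent one is unbiased for $\nabla f$. Its norm on $B$ is at most $10D$. Run projected descent on $B$ with fresh samples and step size $\alpha\le1$. The errors $E_j=\mathbb E\|\theta_j-\theta^*\|^2$ satisfy

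$$E_{j+1}\le(1-\alpha D^{-4})E_j+100\alpha^2D^2,$$

and hence $E_j\le e^{-j\alpha/D^4}+100\alpha D^6$. With $\alpha=\epsilon^2/(4800D^8)$, polynomially many steps give $E_j\le\epsilon^2/(24D^2)$. Then (3) fails with conditional probability at most $1/6$. ∎

## A.3 Rewards with hidden moments

For the lower bounds, let $p\equiv2\pmod4$ be large, and set

$$L=p^2,\qquad h=p^{-3},\qquad t=p^9,\qquad m=p^{14},\qquad n=2^{p^{15}},\qquad N=p^{16}.$$

Asymptotic notation refers to $p\to\infty$ with $\gamma$ and $c$ fixed. For $y\in\{\pm1\}^t$, write $\bar y=\frac1t\sum_i y_i$ and $\chi_S(y)=\prod_{i\in S}y_i$.

**Lemma A.3.** There is a conditional law $K(\cdot|y)$ for a variable $\rho\in[-1,1]$, with at most $L+1$ atoms for each $y$, such that $|\rho-\bar y|\le h$ always. Moreover, for uniform $y$,

$$\mathbb E[\rho^j\chi_S(y)]=0\qquad(0\le j\le L,\ \ 1\le|S|<p).\tag{4}$$

*Proof.* Let $B=\{y:|\bar y|\le h/2\}$. Hoeffding's inequality gives $\tau:=\Pr(B^c)\le2e^{-p^3/8}$. Outside $B$, set $\rho=\bar y$. On $B$, we will perturb the uniform law on the nodes $x_i=ih/(2L)$, $0\le i\le L$. All these nodes are within $h$ of $\bar y$. Let $\nu_j$ be the $j$th moment of the uniform law on the nodes, and put

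$$\psi_j=(\bar y^{\,j}-\nu_j)1_{B^c}.$$

Let $\mathcal P$ be the span of the $\chi_S$ with $|S|<p$. Its dimension $M$ is at most $t^p$, and each $q\in\mathcal P$ satisfies $\|q\|_\infty^2\le M\,\mathbb Eq^2$. Since $M\tau=e^{-\Omega(p^3)}$,

$$\mathbb E[1_Bq^2]\ge(1-M\tau)\,\mathbb Eq^2\ge\tfrac12\mathbb Eq^2.$$

This quadratic form is thus positive definite on $\mathcal P$. For each $1\le j\le L$, there is consequently $q_j\in\mathcal P$ such that $1_Bq_j+\psi_j$ is orthogonal to $\mathcal P$. Testing against $q_j$ gives $\frac12\mathbb Eq_j^2\le2\tau\|q_j\|_\infty$. Therefore

$$\|q_j\|_\infty\le4M\tau=e^{-\Omega(p^3)}.$$

Let $\sum_j\ell_{ij}x^j$ be the Lagrange polynomial of the node $x_i$. Its product formula gives $\sum_j|\ell_{ij}|\le(4L/h)^L=e^{O(p^2\log p)}$. For $y\in B$, define

$$K(x_i|y)=\frac1{L+1}+\sum_{j=1}^L\ell_{ij}q_j(y).$$

These numbers are positive for large $p$. Interpolation gives $\sum_i\ell_{ij}x_i^{j'}=1\{j=j'\}$ for $0\le j,j'\le L$. Hence the numbers sum to one, and their $j$th moment is $\nu_j+q_j(y)$. On the whole cube,

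$$\mathbb E[\rho^j\mid y]=\nu_j+1_Bq_j+\psi_j\qquad(1\le j\le L).$$

This proves (4), the case $j=0$ being immediate. ∎

## A.4 The hard MDP

**Literals.** Identify $\mathbb F_2^N$ with $\mathbb F_n^p$ as vector spaces over $\mathbb F_2$. Choose distinct $\alpha_1,\dots,\alpha_{mp}\in\mathbb F_n$, and let

$$U_i=\{v(1,\alpha_i,\dots,\alpha_i^{p-1}):v\in\mathbb F_n\}.$$

By the Vandermonde determinant, any $p$ of these subspaces span $\mathbb F_2^N$. A *literal of type $i$* is a pair $(x,\xi)\in U_i\times\{\pm1\}$. Given a secret $w$, its *value* is $\xi(-1)^{x\cdot w}$. A uniform literal has a uniform value for every $w$.

**States and actions.** Partition the $mp$ types into $m$ *blocks* of size $p$. A *group* contains one literal of each type, and a state is a list of $2^t$ groups.

An action chooses a group and one sign for each block, so $|\mathcal A|=2^{t+m}$. The *selected literals* of $(s,a)$ are those of the chosen group, with each $\xi$ multiplied by the sign of its block. Let $z(s,a)$ be the average of their values.

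Let $\mu$ be uniform on $\mathcal S\times\mathcal A$, and set

$$C_0=(3/2)^m|\mathcal A|,\qquad C=2^m|\mathcal A|,\qquad\eta=C\max\{\lambda,\epsilon\}.$$

The hypothesis on $k$ in Theorems 1 and 3 gives

$$\eta\sqrt k\le\zeta:=1/C\le2^{-m}.\tag{5}$$

**Two laws on states.** A block is *marked* if its literals have density $1+\frac12\prod_i y_i$ relative to the uniform law, where the $y_i$ are their values. Let $P_0$ be uniform on states. Under $P_1$, a uniformly chosen group has independent marked blocks, and all other groups are independent and uniform. Thus $P_1\le(3/2)^mP_0$.

For a group $g$, let $Y_{gb}$ be the average value in block $b$, and let $Z_g=\frac1m\sum_b|Y_{gb}|$. Then $\max_a z(s,a)=\max_g Z_g$. Define

$$v_i=\mathbb E_{s\sim P_i}\,\sigma_\lambda(\eta z(s,\cdot)),\qquad i=0,1.$$

These two numbers do not depend on $w$.

**Lemma A.4.** We have $v_1-v_0\ge\eta/(4p^2)$. Under $P_1$, with probability $1-o(1)$, the marked group has $Z_g$ larger than that of every other group by at least $1/(4p^2)$.

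*Proof.* Marking raises the mean of $|Y_{gb}|$ by

$$\Delta=\frac1{2p}\mathbb E\Big[\Big|\sum_{i=1}^p y_i\Big|\prod_{i=1}^p y_i\Big],$$

where the $y_i$ are uniform signs. For an even integer $X$, direct calculation gives $\mathbb E[|X+y_1+y_2|\,y_1y_2]=1\{X=0\}$. Take $X=y_3+\dots+y_p$. If $X=0$, then $y_3\cdots y_p=1$, because $(p-2)/2$ is even. Since zero is the most likely of the $p-1$ values of $X$,

$$\Delta=\frac{\Pr(X=0)}{2p}\ge\frac1{2p^2}.$$

Fix the marked group, if there is one. By Hoeffding's inequality, all $Z_g$ are within $\Delta/8$ of their means, except with probability

$$2^{t+1}e^{-m\Delta^2/32}=e^{-\Omega(p^{10})}.$$

This proves the second claim. It also shows that $\mathbb E\max_gZ_g$ is larger under $P_1$ than under $P_0$ by at least $3\Delta/4$. Replacing the maximum by $\sigma_\lambda$ adds between $0$ and $\lambda\ln|\mathcal A|=o(\eta\Delta)$ to each $v_i$. Hence $v_1-v_0\ge\eta\Delta/2$. ∎

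**Rewards and transitions.** Partition the types a second time, into $J=mp/t$ *pieces* of size $t$. For a pair $(s,a)$, let $y^{(j)}\in\{\pm1\}^t$ list the values of the selected literals in piece $j$.

Draw $w$ uniformly. Then draw $\rho_j(s,a)\sim K(\cdot|y^{(j)})$ independently for all $s,a,j$. These draws are made once, and they define the MDP. Put

$$\varphi(y,\rho)=\frac12+\frac{\eta(\bar y-\rho)}{\gamma(v_1-v_0)}.$$

Lemmas A.3 and A.4 give $|\varphi-\frac12|\le4/(\gamma p)\le\frac12$ on the support of $K$. A transition from $(s,a)$ is generated as follows.

1. Choose a piece $j$ uniformly.
2. Emit a reward in $\{\pm1\}$ with mean $\eta\rho_j(s,a)$.
3. Independently, draw the next state from $(1-\varphi)P_0+\varphi P_1$, where $\varphi=\varphi(y^{(j)},\rho_j(s,a))$.

**Features.** There is one constant coordinate and one coordinate for each $(i,x)$ with $x\in U_i$. Thus $d=1+mpn$ and $C=d^{o(1)}$. If the selected literals are $(x_i,\xi_i)$, let

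$$\phi(s,a)=\frac12\Big(1,\ \frac1{mp}\sum_i\xi_i\,\mathbf e_{(i,x_i)}\Big),$$

where $\mathbf e_{(i,x)}$ is a standard basis vector. The features do not depend on $w$.

**Lemma A.5.** Every realization of this MDP satisfies Assumption 1 with coefficient $C_0\le C$ and $D=d^2$. It also has the additional properties in Theorem 1, and

$$Q^*=q_0+\eta z,\qquad q_0=\frac{\gamma(v_0+v_1)}{2(1-\gamma)}.$$

*Proof.* Applying $T_\lambda$ to $q_0+\eta z$ gives

$$\frac1J\sum_j\Big[\eta\rho_j+\gamma q_0+\gamma v_0+\gamma\varphi(y^{(j)},\rho_j)(v_1-v_0)\Big]=\gamma q_0+\frac{\gamma(v_0+v_1)}2+\eta z=q_0+\eta z.$$

This function is therefore $Q^*$. It equals $Q_{\theta^*}$, where $\theta^*$ has coordinates $2q_0$ and $2\eta(-1)^{x\cdot w}$. Hence $\|\theta^*\|\le d^2$. The selected signs are independent under $\mu$, so $\mathbb E_\mu[\phi\phi^\top]$ is diagonal, with entries at least $1/(4m^2p^2n)\ge d^{-2}$.

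Every row of $P$ is a mixture of $P_0$ and $P_1$. Thus $P$ has rank at most two, and its entries are at most $(3/2)^m/|\mathcal S|$. Every state–action law is consequently at most $C_0\mu$. ∎

## A.5 Simulation from LPN samples

The simulator does not know $w$. Its basic step attaches an unknown parity of $w$ to fresh literals.

**Lemma A.6.** Let $I$ be a set of at least $p$ types. Let $(x_0,\xi_0)\in\mathbb F_2^N\times\{\pm1\}$ be given, and call $y_0=\xi_0(-1)^{x_0\cdot w}$ the message. From one fresh LPN sample, one can efficiently generate literals of the types in $I$ with density

$$1+\tfrac12y_0\prod_{i\in I}y_i.$$

On a null sample, the same procedure generates uniform literals.

*Proof.* Given the sample $(x,o)$, choose the $x_i\in U_i$ uniformly subject to $\sum_i x_i=x+x_0$. Choose the signs uniformly subject to $\prod_i\xi_i=o\xi_0$.

The sum map is linear and onto, so $(x_i)_{i\in I}$ is uniform on $\prod_iU_i$. For an LPN sample, $\prod_i y_i=ey_0$, and the noise $e$ is independent of the $x_i$. This gives the stated density. For a null sample, $o$ is an independent uniform sign. ∎

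Any signed product of values of known literals is an admissible message: add their vectors and multiply their signs.

We next simulate one piece. For $k'\le k$, the *piece experiment* draws $t$ uniform literals of the types in that piece, with values $y$, and then draws $\rho\sim K(\cdot|y)$. It outputs the literals and $k'$ independent transitions from steps 2 and 3 above.

**Lemma A.7.** For every $w$, the piece experiment can be simulated from LPN samples within total variation distance $2^{1-N}$. The probabilities used by the simulator do not depend on $w$.

*Proof.* **Literals and rewards.** Relative to the uniform law, the literals and the reward vector $r$ have joint density

$$F(y,r)=\mathbb E\Big[\prod_{i=1}^{k'}(1+\eta\rho r_i)\,\Big|\,y\Big]=\sum_{S\subseteq[t]}F_S(r)\chi_S(y).$$

Let $E_j(r)$ be the $j$th elementary symmetric polynomial. For uniform $r$, we have $\mathbb E|E_j(r)|\le\binom{k'}j^{1/2}\le k^{j/2}$. If $1\le|S|<p$, then (4) and (5) give

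$$F_S(r)=\sum_{j>L}\eta^jE_j(r)\,\mathbb E[\rho^j\chi_S],\qquad \mathbb E_{r\text{ uniform}}|F_S(r)|\le2\zeta^{L+1}.\tag{6}$$

Call $r$ *good* if $\eta|\sum_i r_i|\le2\sqrt\zeta$. Given $\rho$, the mean of $\eta\sum_i r_i$ has absolute value at most $\zeta^2$. By Hoeffding's inequality, $r$ is therefore good except with probability $2e^{-1/(2\zeta)}$.

For good $r$ and $|\rho|\le1$,

$$\Big|\ln\prod_i(1+\eta\rho r_i)\Big|\le2\sqrt\zeta+k\eta^2\le3\sqrt\zeta.$$

Hence $|F-1|\le4\sqrt\zeta$. Since $m\gg t$, the coefficients $c_S=F_S(r)/F_\emptyset(r)$ satisfy

$$\sum_{S\ne\emptyset}|c_S|\le5\cdot2^t\sqrt\zeta\le\tfrac12.$$

The simulator draws $r$ from its true marginal, which does not depend on $w$. If $r$ is good, it chooses each set $S$ with $|S|\ge p$ with probability $2|c_S|$. It applies Lemma A.6 to the types in $S$ with message $\operatorname{sign}(c_S)$, and draws the other literals uniformly. With the remaining probability, or if $r$ is not good, it draws all literals uniformly.

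For good $r$, the simulated literals have conditional density $1+\sum_{|S|\ge p}c_S\chi_S$. The true conditional density is $1+\sum_{S\ne\emptyset}c_S\chi_S$. The marginal density of $r$ is $F_\emptyset$, so (6) bounds the total variation error by

$$2e^{-1/(2\zeta)}+2^t\zeta^{L+1}\le2^{1-N}.$$

Here we used $\zeta\le2^{-m}$ and $mL=N$.

**Next states.** Given the literals and $r$, we now generate the next states with exactly the correct conditional law. The simulator does not know $y$. For every candidate $v\in\{\pm1\}^t$, it draws $\rho_v$ from the posterior proportional to

$$K(\rho|v)\prod_i(1+\eta\rho r_i).$$

In particular, $\rho_y$ has the true conditional law of $\rho$. The same draws are used for all $k'$ next states.

For each next state, the simulator builds one group per candidate $v$, using fresh randomness. With probability $1-\varphi(v,\rho_v)$, this group is uniform. Otherwise, each of its blocks is generated by Lemma A.6 with the message

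$$\prod_{i\in S}v_iy_i,$$

where $S\subseteq[t]$ is uniform and independent for each block. Finally, the groups are permuted uniformly.

If $v\ne y$, these messages are independent uniform signs, so the group is uniform in either case. If $v=y$, every message equals one, so the group is marked with probability $\varphi(y,\rho_y)$. Given $\rho_y$, the next states are therefore independent and have the required mixture law. ∎

**Lemma A.8.** A circuit of size $d^{O(1)}$ that is given LPN samples can simulate a dataset of at most $d^c$ transitions from the random MDP. For every $w$, the total variation error is $o(1)$.

*Proof.* The sampled pairs $(s,a)$ are distinct except with probability $d^{2c}/|\mathcal S|=o(1)$. Up to this error, we may draw the variables $\rho_j(s,a)$ afresh for each $k$-fold sample.

To generate one sample, draw the action and the unselected groups uniformly. Assign each of the $k$ transitions to a uniform piece. Given these assignments, the selected literals and the transitions form $J$ independent piece experiments. Apply Lemma A.7 to each, and undo the action's signs to obtain the selected group. The accumulated error is at most $Jd^c2^{1-N}=o(1)$.

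The probabilities in Lemma A.7 depend on $r$ only through $k'$ and $\sum_i r_i$. Since $2^t=d^{o(1)}$ and $k\le d^c$, they form a table of size $d^{O(1)}$. We hard-wire this table with $N$ bits of precision, which adds error $d^{O(1)}2^{-N}=o(1)$. All remaining operations have size $d^{O(1)}$. ∎

## A.6 Proof of Theorems 1 and 3

Suppose that a learner running in time $d^c$ succeeds with probability at least $2/3$ on every MDP of Section A.4. Let $\hat\pi$ be its output policy, or the greedy policy of $Q_\theta$ if it outputs a vector $\theta$. We claim that success implies

$$\mathbb E_{s\sim P_1,\,a\sim\hat\pi}\big[\max_{a'}z(s,a')-z(s,a)\big]\le3H(3/4)^m.\tag{7}$$

First suppose that $\mathrm{Loss}(\hat\pi)\le\epsilon$. The first term of (2) bounds the corresponding expectation under $P_0$ by $(\epsilon+\lambda\ln|\mathcal A|)/\eta$. Since $P_1\le(3/2)^mP_0$, the left side of (7) is at most

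$$(3/2)^m\,\frac{1+\ln|\mathcal A|}{C}\le(3/4)^m.$$

Next suppose that $f(\theta)\le\epsilon^2$, and let $u=Q_\theta-Q^*$. Lemma A.1(1) gives $\|u\|_2\le H\sqrt{2C_0}\,\epsilon$. The loss in $Q^*$ from acting greedily is at most the sum of $|u|$ at the greedy action and at a maximizing action of $Q^*$. Under $s\sim P_1$, both state–action laws are at most $C_0\mu$. The left side of (7) is thus at most

$$2\sqrt{C_0}\,\|u\|_2/\eta\le3HC_0/C=3H(3/4)^m.$$

This proves the claim.

Condition (7) involves only $w$ and the learner's output, and not the variables $\rho_j(s,a)$. By Lemma A.8, it therefore holds with probability at least $2/3-o(1)$ when the learner is run on simulated data.

We now build a distinguisher.

1. Simulate a dataset from the given samples, and run the learner for $d^c$ steps. Reject if its output is not well formed.
2. Choose a group index $g^*$ uniformly. Using fresh samples, generate each block of this group by Lemma A.6 with message one. Draw all other groups uniformly.
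3. Accept if $\hat\pi$ chooses the group $g^*$ at the resulting state.

On LPN samples, the test state has law $P_1$ with marked group $g^*$. By Lemma A.4, outside an event of probability $o(1)$, choosing another group loses at least $1/(4p^2)$ in $z$. Under (7), Markov's inequality bounds the probability of choosing another group by

$$12Hp^2(3/4)^m+o(1)=o(1).$$

The distinguisher thus accepts with probability at least $2/3-o(1)$.

On null samples, the test state is uniform, and $g^*$ is independent of this state and of $\hat\pi$. The acceptance probability is at most $2^{-t}$.

The advantage therefore exceeds $1/2$ for large $p$, and the internal randomness can be fixed without decreasing it. The circuit has size

$$d^{O(1)}=2^{O(N^{15/16})}<2^{N^{0.95}}.$$

This contradicts Assumption 2. ∎
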